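\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}
\usepackage[capitalize,noabbrev]{cleveref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem*{formalmain}{Theorem~\ref{thm:main}}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\op}{\mathrm{op}}
\newcommand{\sv}{\mathrm{sv}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\Dec}{\mathrm{Dec}}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\Win}{\mb W_{\mathrm{in}}}
\newcommand{\Wout}{\mb W_{\mathrm{out}}}

\title{Minimum Real-Valued Weight Norm $\asymp$\\ Fourth Root of Kolmogorov Complexity}
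\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Does a small weight norm still mean a short program when the weights are real numbers? For looped Transformers, this link is known on a fixed grid of weight values, where a norm essentially counts non-zero entries. We remove the grid and ask instead for a margin: the output must survive a small constant relative error in every layer. We prove that the smallest Euclidean weight norm needed to compute a function $f$ is then $\Theta(K(f)^{1/4})$, where $K$ is Kolmogorov complexity. This holds for every computable $f$, with no restriction on width and no logarithmic factor. One direction rests on a width-independent entropy bound for ReLU layers. The other stores a program in a dense attention matrix and reads it through an error-correcting code kept in the residual stream. It follows that near-optimal networks are dense, that sample complexity grows as the fourth power of the norm, and that the spectral and $\ell_\infty$ norms place no limit on complexity.
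\end{abstract}

\section{Introduction}

Weight decay favors networks of small norm, and Occam's razor favors short programs. \citet{musat} recently proved that these preferences agree for looped Transformers with bounded weights on a fixed grid $\delta\ZZ$. In that model, the least value of $\|\theta\|_p^p$ needed to compute $f$ is asymptotic to $\delta^pK(f)/\log_2K(f)$.

The grid does much of the work in that theorem. Each non-zero weight costs at least $\delta^p$, so all $\ell_p$ penalties act as sparsity penalties, and the program is stored in the positions of the non-zero entries. Euclidean weight decay behaves quite differently when precision is plentiful. It charges very little for small weights and spreads information over dense matrices. The grid bound vanishes as $\delta\to0$, and \citet{musat} lists arbitrary precision as an open direction.

What does the Euclidean norm itself measure? With exact real arithmetic, a single bounded weight can hold any program in its digits \citep{ss}. Linear classifiers have a similar difficulty: their norm is meaningful only once a margin is fixed. We therefore fix a margin, using the perturbations behind the \emph{all-layer margin} of \citet{weima}. Whenever a weight matrix or a ReLU layer is applied to a vector $v$, an adversary may add an error of norm at most $\eps\|v\|$. A network computes $f$ \emph{with margin $\eps$} if it outputs $f(s)$ on every input $s$, whatever the adversary does.

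We determine the minimum norm up to constant factors.

\begin{theorem}\label{thm:main}
There is $\eps_0>0$ such that, for every fixed $\eps\in(0,\eps_0]$ and all total computable $f:\Sigma^*\to\Sigma^*$,
\begin{equation}
\inf\bigl\{\|\theta\|_2:\ \theta\text{ computes $f$ with margin }\eps\bigr\}\;\asymp\;K(f)^{1/4}.
\end{equation}
The infimum ranges over looped Transformers of all sizes with arbitrary real weights. The notation $a\asymp b$ means that $a/b$ lies between two positive constants independent of $f$.
\end{theorem}

The exponent has a simple origin. An $n\times n$ matrix with singular values of order one has Euclidean norm about $\sqrt n$. At constant resolution in operator norm there are $2^{\Theta(n^2)}$ such matrices. This suggests that a network holds $\|\theta\|_2^4$ bits.

Two difficulties separate this count from a proof. First, a network might hold more. A ReLU layer is not rotation invariant, and it can have arbitrarily many neurons at no additional cost in norm. We show that, between spaces of dimension $r$, such a layer is determined to constant accuracy by $O(r^2)$ bits. Second, a network might be unable to read what it holds. The entries of the matrix above have size $n^{-1/2}$, far below the noise, and the noise returns at every step of an unbounded computation. We read the matrix by probing it with exponentially many dense vectors, which an expander code keeps intact.

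\paragraph{Paper Overview.}
\Cref{sec:related} discusses earlier work, and \cref{sec:model,sec:definitions} define the model. \Cref{sec:lower} turns a network into a program, \cref{sec:upper} turns a program into a network, and \cref{sec:equiv} combines them. \Cref{sec:generalization,sec:compression} give consequences for learning and compression. \Cref{sec:other} treats other norms and returns to finite precision. Three longer proofs are in the appendices.

\section{Related Work}\label{sec:related}

\subsection{Weight Norm and Algorithmic Complexity}

The closest work is \citet{musat}. We take from it the architecture, the plan of two reductions, and the use of the context as a Turing tape. Its theorem has a sharp leading constant and needs no margin. Ours needs no grid. \citet{jacot} relates a norm on real-valued ResNets to circuit size, and \citet{shaw} design description-length objectives for Transformers that are asymptotically optimal. \citet{bgs} classify exact analog networks by the Kolmogorov complexity of the digits of their weights, a quantity unrelated to their norm.

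\subsection{Margins and Compression}

\citet{arora} compress noise-stable networks, in part by discarding small singular values. \citet{weima} observe that replacing a layer by a nearby one is an admissible perturbation. We use both ideas. The generalization bound of Wei and Ma concerns a fixed number of layers and, in its Frobenius form, depends on the width. They also sum the squared perturbations over layers. We bound each perturbation separately, because a looped network has unbounded depth.

\citet{siegel} determine the entropy of shallow networks in fixed dimension as the accuracy grows. We need fixed accuracy and growing dimension. Our proof uses short random descriptions, as in \citet{daniely}, and sketches based on L\'evy processes, as in \citet{pettie}. It also uses a change of density followed by the dual Sudakov inequality, as in \citet{blm}. To avoid logarithmic losses, we let the sketch at each scale select a smaller test set for the next scale.

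\subsection{Computation under Noise}

Noise limits recurrent networks with a bounded finite-dimensional state to finite automata \citep{maass}. A growing context escapes this limit. Protecting a noisy memory by repeated local decoding goes back to \citet{taylor}, and \citet{chaudhuri} use expander codes to give neural networks exponentially many stable states. Our code is an expander code \citep{sipser,zemor} on a Cayley graph, as in \citet{kaufman}. Its symmetry lets a controller of constant size reach every codeword.

\section{Real-Valued Looped Transformer}\label{sec:model}

We use the architecture of \citet{musat} with unrestricted real weights. A finite alphabet $\Sigma\supseteq\{0,1\}$ and a radius $R\ge1$ are fixed. The embedding dimension, the MLP width, and the number and dimensions of the heads are arbitrary. Vector norms are Euclidean unless marked, and $\sigma$ is the coordinatewise ReLU.

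\subsection{Input}

On input $s\in\Sigma^*$, an embedding matrix $\mb E$ is applied to the one-hot tokens of $\mathtt{BOS}\,s\,\mathtt{EOS}$. This gives the initial columns $x_0,\dots,x_{|s|+1}$.

\subsection{Transformer Block}

Head $h$ has matrices $\mb K_h,\mb Q_h,\mb V_h,\mb O_h$ and a row $\mb P_h\in\RR^{1\times(2R+1)}$ of positional biases. Let $o_l$ be the one-hot encoding of the offset $l$ if $|l|\le R$, and zero otherwise. One step computes
\begin{align}
S^h_{ij}&=\langle \mb K_hx_i,\mb Q_hx_j\rangle+\mb P_ho_{i-j},
&a^h_j&=\operatorname{mean}\bigl(\mb V_hx_i:\ i\text{ maximizes }S^h_{ij}\bigr),\\
y_j&=x_j+\textstyle\sum_h\mb O_ha^h_j,
&x_j^+&=y_j+\Wout\,\sigma(\Win y_j).
\end{align}
It then appends the embedding of a token $\mathtt{EXT}$ as a new last column.

\subsection{Emitting Output \& Halting}

After each step, a readout matrix $\mb Z$ maps $x_0$ to an emission signal, a halting signal, and one score per letter. If the emission signal is positive, the first letter of highest score is appended to the output. If the halting signal is positive, the run then ends.

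\section{Formal Definition}\label{sec:definitions}

The \emph{weight matrices} of a network $\theta$ are $\mb E,\Win,\Wout,\mb Z$ and the five matrices of each head. We write $\|\theta\|_p$ for the $\ell_p$ norm of all their entries. With $\sv_i$ denoting singular values, put
\begin{equation}
\|\theta\|_{S_p}^p=\sum_{\mb W}\sum_i\sv_i(\mb W)^p,\qquad \|\theta\|_\op=\max_{\mb W}\|\mb W\|_\op .
\end{equation}
Thus $\|\theta\|_{S_2}=\|\theta\|_2$, and $\|\theta\|_{S_1}$ is the total nuclear norm.

\begin{definition}[Margin]
In an \emph{$\eps$-perturbed run}, each time a weight matrix or $\sigma$ is applied to a vector $v$, a vector of norm at most $\eps\|v\|$ is added to the result. These errors are arbitrary and may differ between positions and steps. A network \emph{computes $f$ with margin $\eps$} if every $\eps$-perturbed run on every input $s$ halts with output $f(s)$.
\end{definition}

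We fix an optimal universal machine $\mathcal U$ with a prefix-free set of programs. Then $K(f)$ is the least length of a program $\pi$ with $\mathcal U(\pi,s)=f(s)$ for all $s$. Constants may depend on $\Sigma$, $R$ and $\mathcal U$.

\section{Programs from Weights}\label{sec:lower}

For the lower bound on the norm, we construct one perturbed run that has a short description. We first record how to pass from counting to describing. A set is \emph{$\eta$-separated} if its pairwise distances exceed $\eta$.

\begin{lemma}[Packings]\label{lem:packing}
Let $\eta>0$ be rational. Consider a computably enumerable family with computable distances, whose $\eta$-separated subsets have at most $2^B$ elements. Every point in its closure is within $3\eta$ of a member that is computable from the enumeration, $\eta$, and $O(B+1)$ further bits.
\end{lemma}
\begin{proof}
Enumerate the family, computing distances with error below $\eta/2$. Keep a member if its computed distance to every member kept so far exceeds $3\eta/2$. The kept members are $\eta$-separated, and every member is within $2\eta$ of one of them. A kept member is specified by its index.
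\end{proof}

For a matrix $U\in\RR^{m\times r}$ with orthonormal columns, define $\Phi_U:\RR^r\to\RR^r$ by
\begin{equation}
\Phi_U(a)=U^\top\sigma(Ua).
\end{equation}
The distance between two such maps is $\sup_{\|a\|=1}\|\Phi_U(a)-\Phi_{U'}(a)\|$. Their widths $m$ may differ.

\begin{lemma}[Entropy of ReLU Layers]\label{lem:entropy}
For every $\eta>0$ there is $C_\eta$ such that, for every $r\ge1$, an $\eta$-separated set of maps $\Phi_U$ on $\RR^r$ has at most $2^{C_\eta r^2}$ elements.
\end{lemma}

The proof is in Appendix~\ref{app:entropy}. We measure a network by the part of its spectrum above the noise:
\begin{equation}\label{eq:rho}
\rho_\eps(\theta)=\sum_{\mb W}\ \sum_{i:\ \sv_i(\mb W)>\eps/2}\log_2\frac{4\,\sv_i(\mb W)}{\eps}.
\end{equation}
Each term exceeds one. For every $p>0$ we have $\rho_\eps(\theta)\le C_p\,\eps^{-p}\|\theta\|_{S_p}^p$.

\begin{proposition}[Network $\to$ Program]\label{prop:lower}
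Let $\eps\in(0,1)$ be rational. For every network $\theta$, some program of length at most $C_\eps(1+\rho_\eps(\theta)^2)$ simulates an $\eps$-perturbed run of $\theta$ on every input.
\end{proposition}
\begin{proof}
Write $\rho=\rho_\eps(\theta)$. If $\rho=0$, the adversary can cancel the readout, and a program that never halts suffices. So assume $\rho\ge1$.

\emph{Part I, Truncation.} Obtain $\mb W'$ from each weight matrix $\mb W$ by setting to zero the singular values that are at most $\eps/2$. The ranks of the matrices $\mb W'$ sum to at most $\rho$. Discard every head with $\mb O_h'=0$, leaving at most $\rho$ heads. Choose the following subspaces, each of dimension at most $\rho$:
\begin{itemize}
\item in the residual stream, the sum of the ranges of $\mb E'$, $\Wout'$ and all $\mb O'_h$;
\item in head $h$, the sum of the ranges of $\mb K'_h,\mb Q'_h,\mb V'_h$;
\item in the hidden layer, the sum of the range of $\Win'$ and the row space of $\Wout'$.
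\end{itemize}
Fix orthonormal bases of these subspaces, and let $U$ be the basis matrix in the hidden layer. Keep the standard bases for tokens, offsets and readout signals. If $J_1,J_2$ are the basis matrices in the domain and codomain of $\mb W$, put $A=J_2^\top\mb W'J_1$. Then $A$ has $O(\rho)$ rows and columns, and $\sv_i(A)\le\sv_i(\mb W')$.

\emph{Part II, Quantization.} Give each non-zero singular value of $A$ the least level $l\ge0$ for which it is at most $2^l\eps$. If level $l$ has $r_l$ members, the singular value decomposition gives
\[
A=\sum_l2^l\eps\,X_lY_l^\top,
\]
where $X_l,Y_l$ are contractions with $r_l$ columns. By comparing volumes, an $\eta$-separated set of $a\times b$ contractions has at most $(3/\eta)^{ab}$ elements for $\eta\le1$. Lemma~\ref{lem:packing} therefore approximates $X_l$ and $Y_l$ within $4^{-l}/8$ in operator norm by rational contractions, using $O(\rho\,r_l(l+1))$ bits. This gives a rational matrix $\hat A$ with
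\[
\|A-\hat A\|_\op\le\sum_l2^{-l}\eps/4\le\eps/2 .
\]
By \eqref{eq:rho}, the numbers $r_l(l+1)$ sum to at most $\rho$ over all levels and matrices. Hence all matrices $\hat A$, with their dimensions and the numbers $r_l$, take $O(\rho^2)$ bits.

Rational matrices are dense among matrices with orthonormal columns, since an orthogonal matrix is a product of reflections whose normals can be approximated by rational vectors. For rational $U$, distances between the $1$-Lipschitz maps $\Phi_U$ are computable. Lemmas~\ref{lem:packing} and~\ref{lem:entropy} thus give a rational $\hat U$, described by $O_\eps(\rho^2)$ bits, with
\begin{equation}\label{eq:core}
\|\Phi_{\hat U}(a)-\Phi_U(a)\|\le\eps\|a\|\quad\text{for all }a.
\end{equation}

\emph{Part III, Simulation.} Let the adversary cancel the outputs of the discarded heads and replace each remaining product $\mb Wv$ by $J_2\hat AJ_1^\top v$. This changes the product by at most $\eps\|v\|$, provided that $\mb W'v=\mb W'J_1J_1^\top v$. For $\Wout$ that identity holds for all $v$, by the choice of $U$. For the other matrices it holds because their inputs stay in the chosen subspaces, by induction.

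The input of the ReLU layer now has the form $Ua$. Let the adversary add $U(\Phi_{\hat U}(a)-\Phi_U(a))$ to its output, as \eqref{eq:core} permits. Applying $U^\top$ to the result gives $\Phi_{\hat U}(a)$. The basis matrices preserve inner products, so the attention scores can be computed in the chosen coordinates. In those coordinates, the whole run is an exact rational computation with the matrices $\hat A$ and $\hat U$. A fixed interpreter can carry it out.
\end{proof}

\section{Weights from Programs}\label{sec:upper}

For the upper bound, we store a program of length $\Theta(n^2)$ in a matrix of size $\Theta(n)$. A fixed Turing machine recovers the program by sending commands to an $n$-bit register and measuring a bilinear form of its contents.

\subsection{Encoding Strings in Weights}

The register holds words of the following code, which is constructed in Appendix~\ref{app:code}.

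\begin{lemma}[Register Code]\label{lem:code}
There are constants $q$ and $\beta>0$, a finite set of \emph{commands}, and, for each \emph{level} $\nu\ge1$, a linear code $\mathcal C_\nu\subseteq\FF_2^n$ of length $n=3^{8\nu}q$ and dimension at least $n/2$, with these properties.
\begin{enumerate}
\item[(a)] Each command preserves $\mathcal C_\nu$ and acts on $\FF_2^n$ by permuting coordinates, adding a fixed vector, or resetting to zero. The identity (``idle'') and the reset are commands. Every codeword can be reached from zero by commands. The code and the actions are computable from $\nu$.
\item[(b)] There is a map $\Dec:\{0,1\}^n\to\{0,1\}^n$ in which each output depends on at most $q^2$ inputs and each input affects at most $q^2$ outputs. For every $Z\subseteq[n]$ with $|Z|\le\beta n$, there is $Z'\subseteq[n]$ with $|Z'|\le|Z|/64$ such that, whenever $x$ agrees with a codeword $c$ outside $Z$, the word $\Dec(x)$ agrees with $c$ outside $Z'$.
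\end{enumerate}
\end{lemma}

Let $k=k_\nu=\lfloor n/4\rfloor$. By Gaussian elimination, choose disjoint $I,I'\subseteq[n]$ of size $k$ such that $\mathcal C_\nu$ projects onto $\FF_2^{I\cup I'}$. A codeword $c$ defines two unit vectors
\begin{equation}
u(c)=k^{-1/2}\bigl((-1)^{c_i}\bigr)_{i\in I},\qquad v(c)=k^{-1/2}\bigl((-1)^{c_i}\bigr)_{i\in I'}.
\end{equation}
A \emph{query} is a finite sequence of commands, so the same query can be run at every level. Its \emph{value} for a level $\nu$ and a matrix $W\in\RR^{k\times k}$ is $\langle v(c),Wu(c)\rangle$, where $c\in\mathcal C_\nu$ is the word it produces from zero.

\begin{proposition}[String $\to$ Matrix]\label{prop:string}
To every binary string $\pi$ one can assign a level $\nu$ with $n^2=O(|\pi|+1)$ and a matrix $W\in\{\pm k^{-1/2}\}^{k\times k}$ with $\|W\|_\op\le3$, so that a single algorithm recovers $\pi$ from finitely many query values. The algorithm is not told $\nu$, and each answer it receives may be wrong by up to $1/20$.
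\end{proposition}
\begin{proof}
We use only levels that are multiples of a large constant $\nu_0$. For each, compute a list $\mathcal Q_\nu$ of $4^{k_\nu}$ queries that produce, at level $\nu$, all possible pairs $(u(c),v(c))$.

Call $W\in\{\pm k^{-1/2}\}^{k\times k}$ \emph{good} if $\|W\|_\op\le3$ and every query in the lists of lower levels has a value for $(\nu,W)$ of magnitude at most $1/20$. This property is decidable. For uniform $W$, the operator norm tends to $2$ in probability \citep{yin}. By Hoeffding's inequality, a fixed query violates the second condition with probability at most $2e^{-k/800}$. The lower lists contain at most $2\cdot4^{k'}$ queries, where $k'\le2\cdot3^{-8\nu_0}k$. For large $\nu_0$, at least half of all matrices are therefore good.

Select good matrices greedily so that any two differ in at least $k^2/4$ entries. Each choice excludes at most a fraction $e^{-k^2/8}$ of all matrices. We obtain a computable list $\mathcal W_\nu$ of size at least $\frac12e^{k^2/8}\ge2^{k^2/8}$.

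Suppose that distinct $W,W'\in\mathcal W_\nu$ differ in $m_i$ entries of row $i$. Khintchine's inequality states that $\EE|\sum_j\pm a_j|\ge\|a\|/\sqrt3$ for independent uniform signs. Averaging over $u\in\{\pm k^{-1/2}\}^k$ and choosing the best $v$ gives
\[
\max_{u,v}\langle v,(W-W')u\rangle\ \ge\ \frac{\EE\|(W-W')u\|_1}{\sqrt k}\ \ge\ \frac{2\sum_i\sqrt{m_i}}{\sqrt3\,k^{3/2}}\ \ge\ \frac{2\sum_im_i}{\sqrt3\,k^2}\ >\ \frac14 .
\]
The same argument gives $\max_{u,v}\langle v,Wu\rangle>1/4$.

Given $\pi$, take the least allowed level with $k^2\ge8(|\pi|+1)$. Take the member of $\mathcal W_\nu$ whose index is that of $\pi$ in length-lexicographic order. Consecutive levels differ in size by a constant factor, so $n^2=O(|\pi|+1)$.

The algorithm asks the lists $\mathcal Q_{\nu_0},\mathcal Q_{2\nu_0},\dots$ in turn, and stops after the first list with an answer of magnitude above $1/10$. Lower lists never give such an answer, and the list of the true level always does. Exactly one member of $\mathcal W_\nu$ matches all answers on that list within $1/20$. Its index gives $\pi$.
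\end{proof}

\subsection{Encoding Programs in Weights}

\begin{proposition}[Program $\to$ Network]\label{prop:upper}
There is $\eps_0>0$ with the following property. If a program $\pi$ computes a total function $f$, then $f$ is computed with margin $\eps_0$ by a network with four heads, all dimensions $O(\sqrt{|\pi|})$, and $\|\theta\|_\op=O(1)$.
\end{proposition}

The full construction is in Appendix~\ref{app:network}. Two heads simulate a fixed Turing machine on the context. A third copies a constant from the newest token, which gives the MLP a bias that does not drift. The MLP stores the register with entries of size $n^{-1/2}$, applies commands to it, and repeatedly halves its Euclidean error. The fourth head has $W$ inside its query matrix and compares the value of a query with a threshold. The machine recovers $\pi$ by Proposition~\ref{prop:string} and then runs it.

\section{Equivalence of Neural Complexity and Kolmogorov Complexity}\label{sec:equiv}

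\begin{definition}[Neural Complexity with Margin]
For $p>0$, let $\mathcal N_{p,\eps}(f)$ be the infimum of $\|\theta\|_{S_p}^p$ over networks that compute $f$ with margin $\eps$.
\end{definition}

We prove the main theorem for all finite Schatten exponents. The statement in the introduction is the case $p=2$.

\begin{formalmain}
For all $\eps\in(0,\eps_0]$ and $p\in(0,\infty)$ there are $c,C>0$ such that every total computable $f$ satisfies
\begin{equation}
c\sqrt{K(f)}\ \le\ \mathcal N_{p,\eps}(f)\ \le\ C\sqrt{K(f)} .
\end{equation}
No network computes an uncomputable function with positive margin.
\end{formalmain}
\begin{proof}
Let $\theta$ compute $f$ with margin $\eps$. Proposition~\ref{prop:lower}, applied with a fixed smaller rational margin, gives a program for $f$ of length $O(1+\|\theta\|_{S_p}^{2p})$. Also $\|\mb Z\|_\op>\eps$, since otherwise the adversary could prevent halting. This absorbs the additive constant and proves the lower bound and the last claim. For the upper bound, apply Proposition~\ref{prop:upper} to a shortest program. The network has $O(\sqrt{K(f)})$ non-zero singular values, each of size $O(1)$.
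\end{proof}

\section{Generalization Bounds}\label{sec:generalization}

On a fixed grid, the sample complexity bound of \citet{musat} grows as $\|\theta\|_2^2\log\|\theta\|_2$. For real weights with a margin, the correct order is $\|\theta\|_2^4$.

\begin{proposition}
Fix $\eps\in(0,\eps_0]$. Draw $N$ independent examples from any distribution on $\Sigma^*\times\Sigma^*$. With probability at least $1-\alpha$, every network $\theta$ that computes a function $f$ with margin $\eps$ and fits the examples satisfies
\begin{equation}
\mathbb P\bigl(f(s)\ne y\bigr)\ \le\ \frac{C_\eps\|\theta\|_2^4+\ln(1/\alpha)}{N}.
\end{equation}
For large $B$, the $\{0,1\}$-valued functions computed with margin $\eps$ and $\|\theta\|_2\le B$ have VC dimension $\Theta(B^4)$.
\end{proposition}
\begin{proof}
A function whose error exceeds $(K(f)\ln2+\ln(1/\alpha))/N$ fits the examples with probability at most $\alpha2^{-K(f)}$. Sum over $f$ by Kraft's inequality and apply Theorem~\ref{thm:main}.

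The class in the second claim has $2^{O(B^4)}$ members, which bounds its VC dimension. Conversely, any labeling of the first $M$ strings, extended by zero, has complexity $O(M)$. It is therefore computed with norm $O(M^{1/4})$.
\end{proof}

In particular, suppose the labels come from a computable $f^*$. Among networks with margin $\eps$ that fit the data, any one of nearly minimal norm has error $O((K(f^*)+\ln(1/\alpha))/N)$. Up to a constant, this is the usual guarantee for the shortest consistent program.

\section{Norm Minimization as Compression}\label{sec:compression}

Let $\ell(f)\ge0$ be the code length of a data set given $f$, and let $L^*=\inf_f(\ell(f)+K(f))<\infty$ be the best two-part code length.

\begin{proposition}
Fix $\eps\in(0,\eps_0]$. Suppose $\hat f$ minimizes $\ell+\lambda\,\mathcal N_{2,\eps}$ with $\lambda\asymp\sqrt{L^*}$, or minimizes $\ell+\mathcal N_{2,\eps}^{\,2}$. Then $\ell(\hat f)+K(\hat f)=O(L^*)$.
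\end{proposition}
\begin{proof}
At a function with $\ell+K\le2L^*$, both objectives are $O(L^*)$ by Theorem~\ref{thm:main}. In either case, it follows that $\ell(\hat f)=O(L^*)$ and $\mathcal N_{2,\eps}(\hat f)=O(\sqrt{L^*})$. The theorem then gives $K(\hat f)=O(L^*)$.
\end{proof}

The first objective is ordinary weight decay with a coefficient tuned to the task. The second uses the penalty $\|\theta\|_2^4$ and needs no tuning.

\section{Other Norms and Finite Precision}\label{sec:other}

On a grid, all entrywise penalties with finite $p\ge1$ measure the same quantity. For real weights the choice of norm matters.

\begin{proposition}\label{prop:collapse}
There is a constant $C$ such that, for every $p\in(2,\infty]$, every total computable function is computed with margin $\eps_0$ by a network with $\|\theta\|_\op\le C$ and $\|\theta\|_p\le C$.
\end{proposition}
\begin{proof}
Start from Proposition~\ref{prop:upper}. Let $J$ repeat each coordinate $M$ times and divide by $\sqrt M$. This is an isometry that commutes with $\sigma$. Multiply $\Win,\mb K_h,\mb Q_h,\mb V_h$ on the left by $J$, and $\Wout,\mb O_h$ on the right by $J^\top$. The exact scores, the exact sublayer maps and the operator norms are unchanged. The analysis in Appendix~\ref{app:correct} uses only these, so the margin $\eps_0$ is retained. The entrywise norms of the modified matrices are multiplied by $M^{1/p-1/2}$, which tends to zero. The other matrices have bounded rank, and hence bounded Frobenius norm.
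\end{proof}

The fourth-root law also holds on a grid that is fine enough for the task. In this regime the program cannot be stored sparsely.

\begin{proposition}\label{prop:grid}
Fix $\eps\in(0,\eps_0/2]$. There is $c>0$ such that the following hold, with $K=K(f)\ge2$.
\begin{enumerate}
\item[(a)] If $K\le c\,\delta^{-4}$, the least norm $\|\theta\|_2$ of a network with weights in $\delta\ZZ$ that computes $f$ with margin $\eps$ is $\Theta(K^{1/4})$, uniformly in $\delta$.
\item[(b)] Every real-valued network that computes $f$ with margin $\eps$ and norm $O(K^{1/4})$ has $\Omega(K/\log K)$ non-zero weights. Their root mean square is $O(K^{-1/4}\sqrt{\log K})$.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) Round the entries in Proposition~\ref{prop:upper} to adjacent grid points, independently and without bias. A matrix of size $O(n)$ with independent centered entries bounded by $\delta$ has operator norm $O(\delta\sqrt n)$ with positive probability \citep[Theorem~4.4.5]{vershynin}. Here $n=O(\sqrt K)$, so for small $c$ every matrix can be rounded with error at most $\eps_0/2$. Each $\eps$-perturbed run of the rounded network is then an $\eps_0$-perturbed run of the original. The operator norms stay bounded, which gives the upper bound. The lower bound is Theorem~\ref{thm:main}.

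(b) Decrease $\eps$ to a rational number, and suppose there are $z$ non-zero weights. Rounding them to multiples of $\eps/z$ changes each matrix by at most $\eps$, so the rounded network computes $f$. Delete unused coordinates and heads, and list the remaining entries with their addresses. This gives $K=O(z\log(2+z+\|\theta\|_2))$, and the claims follow.
\end{proof}

\section{Discussion}\label{sec:discussion}

The link between weight decay and program length does not depend on quantized weights. Given a margin, minimizing the Euclidean norm minimizes Kolmogorov complexity within a constant factor. The squared norm $\sqrt K$ found here and the value $\delta^2K/\log K$ of \citet{musat} cross near $K=\delta^{-4}$, up to logarithms. By Proposition~\ref{prop:grid}, the grid is not the binding constraint for networks with a margin below this scale.

Our optimal networks have width $n$, bounded operator norms, and a dense matrix with entries of size $n^{-1/2}$. They hold a constant number of bits per parameter. Measurements on language models also find a constant number of bits per parameter \citep{allenzhu}, although we do not claim that training produces our construction.

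AdamW and Muon have been related to constraints on the $\ell_\infty$ norm and the spectral norm, respectively \citep{xie,chen}. Proposition~\ref{prop:collapse} shows that such constraints, above a fixed level, do not bound the complexity of a looped network of unrestricted width. The Euclidean and nuclear norms do.

\section*{Limitations \& Future Work}

Our bounds match in order only, and the constant $\eps_0$ given by the proof is extremely small. We do not determine the dependence on $\eps$. Recovering the program takes exponential time, so the theorem says nothing about polynomial-time Kolmogorov complexity. The lower bound perturbs the ReLU layer as well as the matrices, and we leave open whether perturbing the matrices alone gives the same order. The entrywise norms with $p<2$ also remain open. Finally, the results concern minimizers and do not show that gradient descent finds them.

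\section*{AI Use Statement}

This paper and its proofs were written by an AI system. The proofs have not been checked by a proof assistant.

\appendix

\section{An entropy bound for ReLU layers of any width}\label{app:entropy}

We prove Lemma~\ref{lem:entropy}. Throughout, $C$ denotes an absolute constant and $\mathcal B$ is the ball of radius $1/2$ in $\RR^r$. The map $\Phi_U$ is the gradient of
\[
F_U(a)=\tfrac12\|\sigma(Ua)\|^2 .
\]
We assign to $U$ a record of $O_\eta(r^2)$ bits that determines $F_U$ on $\mathcal B$ up to $C\eta$.

We use the dual Sudakov inequality \citep[Section~3.3]{lt}. Let $\|\cdot\|_*$ be a norm on $\RR^r$ and let $\xi$ be a standard Gaussian vector. A subset of the Euclidean unit ball that is $t$-separated in $\|\cdot\|_*$ has at most $\exp(C(\EE\|\xi\|_*)^2/t^2)$ elements.

\subsection{Splitting the layer into scales}

Let $u_j$ be the rows of $U$. Let the random vector $w$ equal $\sqrt r\,u_j/\|u_j\|$ with probability $\|u_j\|^2/r$. Then $\|w\|=\sqrt r$ and $\EE ww^\top=I$. With $t=\langle w,a\rangle$, homogeneity gives
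\[
F_U(a)=\tfrac14\|a\|^2+\tfrac14\EE\bigl[t|t|\bigr].
\]
Put $g(x)=x-\sin x$ and $h(x)=x^2/2-1+\cos x$. For $\tau>0$ define
\begin{align*}
\Lambda_\tau(a)&=\tau^2\,\EE\bigl[e^{it/\tau}-1-it/\tau\bigr],\\
A_\tau(a)&=\tau^2\,\EE g(t/\tau)=-\operatorname{Im}\Lambda_\tau(a),\\
D_\tau(a)&=\tau^2\,\EE h(t/\tau)=\tfrac12\|a\|^2+\operatorname{Re}\Lambda_\tau(a).
\end{align*}
For $\tau\ge0$ let $H_\tau(a)=\int_\tau^\infty A_s(a)\,ds/s$. Since $\int_0^\infty g(x)x^{-3}dx=\pi/4$,
\begin{equation}\label{eq:FH}
F_U(a)=\tfrac14\|a\|^2+\tfrac1\pi H_0(a).
\end{equation}

\begin{lemma}\label{lem:scales}
Let $a,a'\in\mathcal B$ and $\tau,\lambda,\gamma>0$.
\begin{enumerate}
\item[(i)] $|H_0(a)-H_\tau(a)|\le\tau$ and $|H_\tau(a)|\le\sqrt r/\tau$.
\item[(ii)] $A_\tau(a)$ is $1$-Lipschitz as a function of $\ln\tau$.
\item[(iii)] $|H_\tau(a)-H_\tau(a')|\le\lambda/\tau+8\sqrt{D_\lambda(a-a')}$.
\item[(iv)] If $T\subseteq\mathcal B$ and $D_\lambda(b-b')>\gamma$ for all distinct $b,b'\in T$, then $\ln|T|\le Cr/(\lambda\sqrt\gamma)$.
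\end{enumerate}
\end{lemma}
\begin{proof}
(i) Use $|g(x)|\le2|x|$ with $\EE|t|\le1/2$, and $|g(x)|\le|x|^3/6$ with $\EE|t|^3\le\sqrt r$.

(ii) The derivative is $\tau^2\EE[2g(x)-xg'(x)]$ at $x=t/\tau$. Since $|g'(x)|\le|x|$, its magnitude is at most $2\EE t^2\le1$.

(iii) Write $H_\tau(a)=\EE G(t)$, where $G(t)=\int_\tau^\infty s\,g(t/s)\,ds$. Then
\[
0\le G'(t)=\int_\tau^\infty(1-\cos(t/s))\,ds\le\min\{2|t|,\ t^2/\tau\}.
\]
Let $t'=\langle w,a'\rangle$, $M=\max\{|t|,|t'|\}$ and $\Delta=|t-t'|$. We obtain
\[
|G(t)-G(t')|\le\lambda M^2/\tau+2M\Delta\,\mathbf 1\{\Delta>\lambda\}.
\]
Now $\EE M^2\le1/2$. Also $h\ge0$ everywhere and $h(x)\ge x^2/25$ for $|x|\ge1$, so $\EE[\Delta^2\mathbf 1\{\Delta>\lambda\}]\le25D_\lambda(a-a')$. Apply Cauchy--Schwarz.

(iv) Let $\|b\|_*=(\EE\langle w,b\rangle^4)^{1/4}$. Since $h(x)\le x^4$, distinct points of $T$ satisfy $\|b-b'\|_*^2>\lambda\sqrt\gamma$. Moreover $\EE\|\xi\|_*^4=3r^2$. Apply the dual Sudakov inequality.
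\end{proof}

\subsection{Recording one scale}

The cost of recording $\Lambda_\tau$ on a finite set does not depend on $\tau$.

\begin{lemma}\label{lem:sketch}
Let $T$ be a non-empty finite subset of the unit ball, and let $\gamma\in(0,1)$. There is a list of at most $\exp(Cr\gamma^{-3}\ln(2|T|))$ functions $T\to\mathbb C$ such that, for every $U$ and $\tau$, some member is within $\gamma$ of $\Lambda_\tau$ on all of $T$.
\end{lemma}
\begin{proof}
Let $w_1,w_2,\dots$ be independent copies of $w$, and let $P$ be an independent Poisson variable with mean $\tau^2$. The vector
\[
Y=\frac1\tau\Bigl(\sum_{j\le P}w_j-\tau^2\,\EE w\Bigr)
\]
satisfies $\EE\|Y\|^2=r$ and $\EE e^{i\langle Y,a\rangle}=e^{\Lambda_\tau(a)}$. Round its coordinates to adjacent points of $\gamma\ZZ$, independently and without bias, to obtain $\hat Y$. Then $\EE\|\hat Y\|_1\le2r$, and $\EE|\langle\hat Y-Y,a\rangle|\le\gamma$ for $a\in T$.

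Take $N=\lceil C\gamma^{-2}\ln(2|T|)\rceil$ independent copies of $\hat Y$. By the inequalities of Hoeffding and Markov, with positive probability
\[
\max_{a\in T}\Bigl|\frac1N\sum_{j\le N}e^{i\langle\hat Y_j,a\rangle}-e^{\Lambda_\tau(a)}\Bigr|\le2\gamma
\qquad\text{and}\qquad\sum_{j\le N}\|\hat Y_j\|_1\le4rN .
\]
At most $(C/\gamma)^{rN}$ points of $(\gamma\ZZ)^{rN}$ satisfy the second condition. For each such point and each $a\in T$, choose $z(a)$ with $|z(a)|\le1/2$ whose exponential is closest to the empirical average. These functions $z$ form the list.

We have $|\Lambda_\tau(a)|\le\EE t^2/2\le1/2$, and $|z-z'|\le3|e^z-e^{z'}|$ on the disk of radius $1/2$. A point satisfying both conditions therefore gives $|z-\Lambda_\tau|\le12\gamma$ on $T$. Replace $\gamma$ by $\gamma/12$.
\end{proof}

\subsection{Recording all scales}

Recording every scale on one net of $\mathcal B$ would cost about $r^2\log r$ bits. We instead shrink the net as the scale grows. Fix $\eta\in(0,1/2)$ and set
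\[
\tau_0=\eta,\qquad\tau_k=4^k/\eta\ \ (k\ge1),\qquad\lambda_k=2^k,\qquad\gamma_k=\eta^2/(k+1)^4 .
\]
Let $k^*$ be the least positive integer with $4^{k^*}\ge\sqrt r$. Fix an ordered $\eta$-net $T_0\subseteq\mathcal B$ of size at most $(2/\eta)^r$, independent of $U$.

\paragraph{The record.}
At stage $k=0,\dots,k^*-1$, the earlier part of the record has determined a set $T_k\subseteq T_0$. Using Lemma~\ref{lem:sketch} with accuracy $\gamma_k$, record
\begin{itemize}
\item $\Lambda_\tau$ on $T_k$, for $\tau$ in a fixed grid of $[\tau_k,\tau_{k+1}]$ with spacing $\gamma_k$ in $\ln\tau$;
\item $\Lambda_{\lambda_k}$ on the difference set $T_k-T_k$.
\end{itemize}
The second item gives an estimate $\hat D$ of $D_{\lambda_k}$. Scan the points $a\in T_k$ in order. If a previously kept point $a'$ has $\hat D(a-a')\le2\gamma_k$, let $\phi_k(a)$ be the first such point. Otherwise keep $a$ and put $\phi_k(a)=a$. Let $T_{k+1}$ be the set of kept points. Both $\phi_k$ and $T_{k+1}$ are determined by the record.

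We have $D_{\lambda_k}(a-\phi_k(a))\le3\gamma_k$ for all $a\in T_k$. Since $D_{\lambda_k}$ is even, it exceeds $\gamma_k$ on all differences of distinct kept points. Lemma~\ref{lem:scales}(iv) gives
\[
\ln|T_{k+1}|\le Cr(k+1)^22^{-k}/\eta .
\]

\paragraph{Its length.}
Stage $k$ uses $O_\eta((k+1)^4)$ lists. It therefore takes
\[
O_\eta\bigl(r(k+1)^{16}\ln(2|T_k|)\bigr)=O_\eta\bigl(r^2(k+1)^{18}2^{-k}\bigr)
\]
bits, where we used $2^k\le r$ for $k<k^*$. The sum over all stages is $O_\eta(r^2)$.

\paragraph{What it determines.}
Let $a_0\in T_0$ and $a_{k+1}=\phi_k(a_k)$. By Lemma~\ref{lem:scales}(iii),
\[
\Bigl|H_{\tau_k}(a_k)-\int_{\tau_k}^{\tau_{k+1}}A_\tau(a_k)\frac{d\tau}\tau-H_{\tau_{k+1}}(a_{k+1})\Bigr|
\le\frac{\lambda_k}{\tau_{k+1}}+8\sqrt{3\gamma_k}.
\]
The right sides sum to at most $C\eta$. Adding these inequalities and using Lemma~\ref{lem:scales}(i) at both ends yields
\[
\Bigl|H_0(a_0)-\sum_{k<k^*}\int_{\tau_k}^{\tau_{k+1}}A_\tau(a_k)\frac{d\tau}\tau\Bigr|\le C\eta .
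\]
By Lemma~\ref{lem:scales}(ii), the record determines this sum up to $\sum_k2\gamma_k\ln(\tau_{k+1}/\tau_k)\le C\eta$.

Suppose now that $U$ and $U'$ have the same record. By \eqref{eq:FH}, $|F_U-F_{U'}|\le C\eta$ on $T_0$. Both functions are $1$-Lipschitz on $\mathcal B$ and homogeneous of degree two. The bound therefore extends, with a larger $C$, to the ball of radius $2$. Their gradients are $1$-Lipschitz, so for unit vectors $a,e$ and $0<s\le1$, Taylor's formula gives
\[
s\,\langle\Phi_U(a)-\Phi_{U'}(a),e\rangle\le C\eta+s^2 .
\]
Taking $s=\sqrt\eta$ shows that $\Phi_U$ and $\Phi_{U'}$ are within distance $C\sqrt\eta$. A $C\sqrt\eta$-separated set thus has at most one member per record. Since $\eta$ was arbitrary, Lemma~\ref{lem:entropy} follows. \qed

\section{A code that can be traversed with finitely many commands}\label{app:code}

We prove Lemma~\ref{lem:code}. Set $\mu=1/32$, $\beta=\mu^2/8$ and $\lambda=(\mu^3/2048)^{1/2}$.

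\paragraph{The graph.}
Let $\Gamma$ be the kernel of $\mathrm{SL}_3(\ZZ)\to\mathrm{SL}_3(\ZZ/3\ZZ)$. Its image $G$ modulo $3^{\nu+1}$ has order $3^{8\nu}$. The group $\Gamma$ has finite index in $\mathrm{SL}_3(\ZZ)$, so it is finitely generated and has property~(T). Hence the Cayley graphs of its finite quotients, for any fixed finite symmetric generating set, have a uniform spectral gap \citep[Chapter~3]{lubotzky}.

Include the identity among the generators, and list all products of a large fixed number of them as $g_1,\dots,g_q$, with multiplicity. Then, for every $\nu$, the average of the right translations by the $g_i$ has norm at most $\lambda$ on mean-zero functions on $G$.

Form a bipartite multigraph on two copies of $G$, in which the edge $(g,i)$ joins the left vertex $g$ to the right vertex $gg_i$. It has $n=q|G|$ edges, and the edges at each vertex are indexed by $i\in[q]$. By the spectral bound, the number of edges between a left set $A$ and a right set $A'$ is at most
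\begin{equation}\label{eq:mixing}
q|A||A'|/|G|+\lambda q\sqrt{|A||A'|}.
\end{equation}

\paragraph{The code.}
The binary entropy of $\mu$ is below $1/4$. For large $q$, the Gilbert--Varshamov bound therefore gives a linear code $\mathcal C_0\subseteq\FF_2^q$ of dimension at least $3q/4$ and distance at least $\mu q$. Let $\mathcal C_\nu$ consist of the edge labelings whose restriction to every vertex lies in $\mathcal C_0$. This imposes at most $2|G|q/4=n/2$ linear constraints.

\paragraph{The commands.}
Left multiplication by $G$ permutes the edges and preserves $\mathcal C_\nu$. Thus $\mathcal C_\nu$ is a submodule of $\FF_2[G]^q$. Since $|G|$ is odd, Maschke's theorem makes it a direct summand. It is therefore generated as a module by $q$ words $c_1,\dots,c_q$, which can be found by search.

The commands are idle, reset, left multiplication by each $g_i$, and addition of each $c_i$. The $g_i$ generate the finite group $G$, so multiplication by any $g\in G$ is a sequence of commands. Multiplying by $g^{-1}$, adding $c_i$ and multiplying by $g$ has the effect of adding $gc_i$. These words span $\mathcal C_\nu$, which proves (a).

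\paragraph{The decoder.}
We follow \citet{zemor}. First replace the word at every left vertex by a nearest word of $\mathcal C_0$, with a fixed rule for ties. Then do the same at every right vertex. This defines $\Dec$, with the required locality.

Given $Z$, let $A$ be the set of left vertices with at least $\mu q/2$ edges in $Z$. Let $A'$ be the set of right vertices with at least $\mu q/2$ edges to $A$, and let $Z'$ be the set of edges at $A'$. After the first round all errors touch $A$, and after the second they lie in $Z'$.

If $|Z|\le\beta n$, then $|A|\le2|Z|/(\mu q)\le\mu|G|/4$. So \eqref{eq:mixing} gives $\mu|A'|/4\le\lambda\sqrt{|A||A'|}$. Hence
\[
|Z'|=q|A'|\le16\lambda^2q|A|/\mu^2\le32\lambda^2|Z|/\mu^3=|Z|/64 ,
\]
which proves (b). \qed

\section{A looped transformer that corrects its own errors}\label{app:network}

We prove Proposition~\ref{prop:upper}. Let $\nu,n,k,W$ encode $\pi$ as in Proposition~\ref{prop:string}. No constant below depends on $\pi$, the input, or the running time. We use the function
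\[
\clip(t)=\sigma(2t-\tfrac12)-\sigma(2t-\tfrac32),
\]
which takes values in $[0,1]$, vanishes for $t\le1/4$, and equals one for $t\ge3/4$. A \emph{bounded layer} is a map $z\mapsto B\sigma(Az+b)$ with all dimensions $O(n)$ and $\|A\|_\op,\|B\|_\op,\|b\|=O(1)$.

\subsection{The register}

A codeword $c$, viewed in $\{0,1\}^n$, is stored as $\bar c=c/\sqrt n$. A command $o$ is represented by its one-hot vector $e_o$.

\begin{lemma}\label{lem:register}
There is a composition $\Psi=\Psi_L\circ\dots\circ\Psi_1$ of a constant number $L\ge2$ of bounded layers such that, for every codeword $c$, command $o$ and vector $z$ with $\|z-\bar c\|\le\sqrt\beta/4$,
\[
\bigl\|\Psi(z,e_o)-\overline{o(c)}\bigr\|\le\tfrac12\|z-\bar c\| .
\]
\end{lemma}
\begin{proof}
On input $(z,g)$, first compute $x_i=\clip(\sqrt n\,z_i)$.

Next extend $\Dec$ to $[0,1]^n$. Consider the partial assignments of the at most $q^2$ inputs of $\Dec_i$ that force its output to be one. For each, take the minimum of its literals $x_l$ or $1-x_l$. Let $x_i'$ be the maximum of these minima. An empty minimum is one and an empty maximum is zero.

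Finally, let commands act on $[0,1]^n$, with $t\mapsto1-t$ in place of a bit flip. Output the vector with entries
\[
n^{-1/2}\sum_{o'}\sigma\bigl(o'(x')_i+g_{o'}-1\bigr).
\]
For $g=e_o$ this vector is $o(x')/\sqrt n$.

Let $Z=\{i:|\sqrt n\,z_i-c_i|>1/4\}$. Then $|Z|\le16n\|z-\bar c\|^2\le\beta n$, and $x$ equals $c$ outside $Z$. Take $Z'$ from Lemma~\ref{lem:code}(b), and let $i\notin Z'$. If $c_i=1$, the values of $c$ outside $Z$ force $\Dec_i=1$, so $x_i'=1$. If $c_i=0$, every assignment that forces $\Dec_i=1$ contradicts $c$ somewhere outside $Z$, so $x_i'=0$. The squared output error is therefore at most $|Z'|/n\le\|z-\bar c\|^2/4$.

Minima and maxima of boundedly many numbers have ReLU circuits of constant size. We have thus described a circuit of constant depth. Each layer has $O(1)$ units that carry $g$, and $O(n)$ other units. The latter have bounded weights and biases, and bounded fan-in and fan-out among themselves. Rescale these units by $n^{-1/2}$, using the homogeneity of $\sigma$. This absorbs the factors $n^{\pm1/2}$ at the input and output. The matrices between these units have bounded absolute row and column sums, and hence bounded operator norm. Their biases and their weights from $g$ become $O(n^{-1/2})$ each, and so have total norm $O(1)$. Every layer is therefore bounded.
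\end{proof}

The Transformer applies only one hidden layer per step. We therefore keep $L$ blocks $z_0,\dots,z_{L-1}$ and update them simultaneously by
\begin{equation}\label{eq:ring}
z_1\leftarrow\Psi_1(z_0,g),\qquad z_l\leftarrow\Psi_l(z_{l-1})\quad(2\le l<L),\qquad z_0\leftarrow\Psi_L(z_{L-1}).
\end{equation}
In exact arithmetic, $z_0(t+L)=\Psi(z_0(t),g(t))$. The blocks carry $L$ interleaved copies of the register. Holding a command for exactly $L$ steps applies it once to every copy. The \emph{rest state} consists of the successive layer values of $\Psi$ on $(0,e_{\mathrm{idle}})$. It is a fixed point of \eqref{eq:ring} under the idle command.

\subsection{The controller}

The controller is a fixed Turing machine with a one-sided tape, initially $\vdash s\,\square\square\cdots$. Its head starts on cell $0$, the only cell that ever holds $\vdash$. While the head is on that cell, its state may specify a command, a letter to emit, or a halt. The default command is idle.

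The state may also specify a threshold $\vartheta\in\{-4,-3.99,\dots,4\}$. In that case the head stays put and the next state depends on a \emph{comparison bit}. If the register holds $c$, we require this bit to be
\begin{equation}\label{eq:contract}
1\ \text{ if }\langle v(c),Wu(c)\rangle\ge\vartheta+0.01,\qquad
0\ \text{ if }\langle v(c),Wu(c)\rangle\le\vartheta-0.01 .
\end{equation}
Either bit is allowed in between.

To answer a query, the controller issues a reset followed by the commands of the query, holding each for $L$ steps. It then tries all thresholds and takes the largest that returns one. Since $\|W\|_\op\le3$, this answer has error at most $0.02$. The controller recovers $\pi$ by Proposition~\ref{prop:string}, emits $\mathcal U(\pi,s)$, and halts.

As in \citet{musat}, each context position represents a tape cell. The \emph{cell state} is its tape symbol, together with the machine state if the head is present. The last position has a special state $\mathtt{new}$, which is treated as blank and lasts for one step. At time $t$ the head is at a position at most $t$, while the last position is $|s|+1+t$. So the head always moves to an existing cell.

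The new state of a cell is a function $\operatorname{next}(a,a',a'',\text{bit})$ of the states of its left neighbor, itself and its right neighbor, and of the bit. The two end cells ignore their missing neighbors. Only cell $0$ uses the bit.

\subsection{The weights}

Each column consists of a one-hot cell state $\mb s$, the blocks $z_0,\dots,z_{L-1}$, and four buffers $\mb s^{\mathrm L},\mb s^{\mathrm R},e,b$. The last two buffers are scalars. The embedding gives each token its initial cell state, with $\mathtt{EOS}$ and $\mathtt{EXT}$ in state $\mathtt{new}$. It sets the blocks to the rest state and the buffers to zero.

Every function of the cell state is a linear function of $\mb s$. We use the indicators $\ell$ and $r$ of the first and last cell, the constant $\iota=\sum_a\mb s_a$, the command vector $g$, and the threshold $\vartheta$, which is zero if unspecified. The readout is also such a function. Its two signals are $\pm1$, and its letter scores are one-hot. Define two more linear functions of a column:
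\[
u=k^{-1/2}\bigl(\ell\,\mathbf 1-2\sqrt n\,(z_0)_I\bigr),\qquad
v=k^{-1/2}\bigl(\ell\,\mathbf 1-2\sqrt n\,(z_0)_{I'}\bigr).
\]
They have bounded operator norm because $n=O(k)$. At cell $0$ with $z_0=\bar c$, they equal $u(c)$ and $v(c)$. At all other cells, where the register stays at rest, they vanish.

\paragraph{Attention.}
The four heads are given below. Subscripts denote positions, with $i$ the source and $j$ the query.
\begin{center}
\begin{tabular}{lll}
\toprule
Head & Score $S_{ij}$ & Value and destination\\
\midrule
Left & $\ell_i\ell_j+\mathbf 1\{i=j-1\}$ & $\mb s_i$ is added to $\mb s^{\mathrm L}$\\
Right & $r_ir_j+\mathbf 1\{i=j+1\}$ & $\mb s_i$ is added to $\mb s^{\mathrm R}$\\
Constant & $r_i\iota_j$ & $r_i$ is added to $e$\\
Compare & $\langle v_i,Wu_j\rangle+10(\ell_i+r_i)\iota_j+r_i\vartheta_j$ & $\ell_i$ is added to $b$\\
\bottomrule
\end{tabular}
\end{center}
On exact columns, each of the first three heads has a unique maximizer, with gap one. They select the two neighbors and the last position, respectively. If a neighbor is missing, the cell selects itself. In the fourth head, the first and last positions score at least $6$ and all others score zero. For $j=0$, these two scores are $10+\langle v(c),Wu(c)\rangle$ and $10+\vartheta$.

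\paragraph{The MLP.}
For each triple $\mb a=(a,a',a'')$ of cell states, let
\[
\chi_{\mb a}=\clip(\mb s^{\mathrm L}_a+\mb s_{a'}+\mb s^{\mathrm R}_{a''}-2),\qquad
\chi'_{\mb a}=\clip(\mb s^{\mathrm L}_a+\mb s_{a'}+\mb s^{\mathrm R}_{a''}+2b-4).
\]
Let $\Xi$ be the map on columns that clears the buffers, applies \eqref{eq:ring}, and replaces $\mb s$ by
\begin{equation}\label{eq:state}
\sum_{\mb a}\Bigl[(\chi_{\mb a}-\chi'_{\mb a})\,e_{\operatorname{next}(\mb a,0)}+\chi'_{\mb a}\,e_{\operatorname{next}(\mb a,1)}\Bigr].
\end{equation}
Suppose the three state vectors are one-hot and $b\in\{0,\frac12,1\}$. Then \eqref{eq:state} is the one-hot next state for the bit $\mathbf 1\{b=1\}$. Its value is unchanged if each input coordinate moves by at most $1/20$.

The map $\Xi$ is a bounded layer, say $\Xi(y)=B\sigma(Ay+b_0)$, where the buffer rows of $B$ are zero. Let $\mb e$ be the coordinate vector of the buffer $e$, and set
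\[
\Win=\begin{bmatrix}A+b_0\mb e^\top\\ \mathrm{Id}\\-\mathrm{Id}\end{bmatrix},\qquad
\Wout=\begin{bmatrix}B&-\mathrm{Id}&\mathrm{Id}\end{bmatrix}.
\]
The identity blocks cancel the residual connection, so
\begin{equation}\label{eq:mlp}
y+\Wout\sigma(\Win y)=B\sigma\bigl(Ay+\langle\mb e,y\rangle\,b_0\bigr).
\end{equation}
All weight matrices have dimensions $O(n)=O(\sqrt{|\pi|})$ and operator norm $O(1)$.

\subsection{Why errors do not accumulate}\label{app:correct}

Fix an $\eps$-perturbed run. Define the comparison bit at each step to be one exactly when position $0$ is the unique maximizer of the Compare head at query $0$. These bits define an \emph{ideal trajectory}. In it, the cell states follow the rule $\operatorname{next}$, the blocks follow \eqref{eq:ring} exactly, and the buffers are zero between steps. Each ideal block $z_0$ is always a scaled codeword, so all ideal columns have norm $O(1)$.

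We claim that every actual column is within $O(\eps)$ of its ideal value. Let $\kappa\le\sqrt\beta/4$ be a small constant and let $\eps\le\kappa$. Assume that all columns are within $\kappa$ of their ideal values up to time $t$. This holds for $t=0$. We examine the steps leading up to time $t+1$. The implied constants below are independent of $\kappa$, $\eps$ and $t$.

\paragraph{1. Attention selects the right positions.}
All columns and operator norms are bounded. Hence every intermediate vector has norm $O(1)$, and every injected error has norm $O(\eps)$. All scores are within $O(\kappa)$ of their ideal values. For small $\kappa$, the first three heads select their intended positions. The Compare head selects the first position, the last position, or both. It therefore writes a number within $O(\kappa)$ of $1$, $0$ or $\frac12$, respectively.

\paragraph{2. The bias is accurate.}
The right side of \eqref{eq:mlp} has zero buffers for every $y$, and so do the exact embeddings. Thus the buffers have size $O(\eps)$ at the start of each step. The last column is a fresh embedding, within $\eps$ of its ideal value. After attention we therefore have $e=1+O(\eps)$ at every position. By \eqref{eq:mlp},
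\[
x^+=\Xi(y)+O(\eps).
\]
The exact heads write only to buffers, so the other coordinates of $y$ are within $O(\eps)$ of those of $x$.

\paragraph{3. Cell states are restored.}
For small $\kappa$, the inputs of \eqref{eq:state} are within $1/20$ of their intended values. The state block of $\Xi(y)$ is then exactly ideal. Hence all cell states have error $O(\eps)$ up to time $t+1$.

\paragraph{4. Register errors contract.}
Fix a position, and regard its blocks as being exactly at rest before the position is created. By steps 2 and 3, its blocks follow \eqref{eq:ring} with the ideal commands, up to an additive error $O(\eps)$ per step. Each $\Psi_l$ is $O(1)$-Lipschitz. Unrolling $L$ steps and applying Lemma~\ref{lem:register} shows that the error in $z_0$ satisfies
\[
\mathrm{err}(t')\le\tfrac12\,\mathrm{err}(t'-L)+O(\eps)\qquad(t'\le t+1).
\]
So $\mathrm{err}(t')=O(\eps)$. Every other block is obtained from an earlier value of $z_0$ through fewer than $L$ layers, and it also has error $O(\eps)$.

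\medskip
We have shown that all errors at time $t+1$ are at most $C\eps$, with $C$ independent of $t$. Choosing $\eps_0\le\min\{\kappa,\kappa/C\}$ closes the induction.

Finally, decrease $\eps_0$ until all errors in scores and readouts are below $0.005$. The comparison bits then satisfy \eqref{eq:contract}. The ideal trajectory is therefore a valid run of the controller, which halts with output $\mathcal U(\pi,s)=f(s)$. The perturbed readout makes the same decisions as the ideal one. This proves Proposition~\ref{prop:upper}. \qed

\end{document}
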